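# An Asymptotically Sharp Limit on the Worst-Case Gain of Distributionally Robust State Estimation over the Kalman Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn distributionally robust state estimation (DRSE) minimizes the worst-case mean squared error of an error trajectory. It turns into a Kullback–Leibler (KL) design when its regularization and radius grow proportionally. We determine how much such a design can improve on the Kalman predictor. Consider linear time-varying plants with $n$ states, horizon $T$, and a KL ball of radius $\rho$ around a temporally independent Gaussian law. As $\ell=\log\min\{T,\rho\}\to\infty$, the largest possible ratio of worst-case root mean squared errors is

$$(1+o(1))\,\frac{2n}{\sum_{k\in\mathbb Z}\operatorname{sech}(k\ell/2n)},$$

uniformly in $n$. The upper bound holds against all causal estimators, and the lower bound uses linear observers on single-output plants. Thus the $\mathcal H_2$ design is not optimal in the KL limit, but beating it by a large factor $g$ requires both the horizon and the radius to be at least $e^{(\pi-o(1))g}$. With an effective radius, the same law holds for linear observers under Sinkhorn and Wasserstein ambiguity, provided that the reference covariance is block diagonal, a condition number of the data stays bounded, and $n$ also grows. The main tool is an asymptotically sharp triangular truncation inequality under a rank constraint.

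## I. Introduction

The Kalman predictor minimizes the mean squared error (MSE) under a known Gaussian disturbance law. DRSE instead minimizes the largest MSE over an ambiguity set. Feng, Li, Ding, Ye and Shang [1] developed a finite-horizon DRSE design within system level synthesis (SLS), using the Sinkhorn ambiguity sets of [2], [3]. They describe it as an interpolation between Wasserstein DRSE and the $\mathcal H_2$ design. This raises a quantitative question: how much can this design, or any refinement of it, lower the worst-case error of the Kalman predictor?

The question is cleanest in a limit singled out in [1, Sec. III-C, Case 2], where the Sinkhorn ball becomes a KL ball around a Gaussian. The $\mathcal H_2$ design is stated there to be optimal, which would leave nothing to gain. That optimality is a theorem for static estimation [4], [5]. For causal estimation of a trajectory, the minimax estimator is known to be risk-sensitive instead [4]–[6]. These characterizations do not say how large the resulting gain can be.

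Earlier bounds treat one parameter at a time. The $\mathcal H_\infty$ norm of the Kalman filter is bounded in [7], [8] when the target is the measured signal. A stable time-invariant system of order $n$ has norm at most $2n$ times its Hankel norm, apart from its feedthrough, and widely separated real poles approach equality [9], [10]. Dimension bounds of this order hold for matrix-weighted Carleson embeddings [11], and the constant $2n$ also appears in recent work on matrix-weighted Hardy inequalities [12]. We claim no novelty for that constant. Without a rank constraint, triangular truncation of $T\times T$ matrices has norm $(1+o(1))\pi^{-1}\log T$ [13]. The Schatten-class estimates in [14] give a logarithmic order of growth in the Frobenius norm. To our knowledge, the sharp joint dependence on rank and size has not been determined. We show that it is strictly below both one-parameter bounds when $n$ is proportional to $\log T$.

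The contributions are as follows.

- We find the largest gain of KL DRSE over the Kalman predictor, jointly in dimension, horizon and radius, with relative error $O(\ell^{-1/3})$ uniformly in the dimension. The nominal disturbances are Gaussian and independent over time.
- We extend the bounds to linear Sinkhorn and Wasserstein DRSE, with an error term depending on a condition number of the data.
- We prove the underlying matrix inequality by a potential-theoretic argument, and construct plants that attain it asymptotically. The two bounds meet through Legendre's relation for elliptic integrals.

Section II fixes the setting and Section III states the results. Section IV constructs the extremal plants, and Section V concludes. The remaining proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We write $u_{\le t}=(u_0,\dots,u_t)$, define $u_{<t}$ similarly, and set $\log^+=\max\{\log,0\}$. The symbol $c_0$ denotes an absolute constant that may change between statements. Constants in $O(\cdot)$ are also absolute.

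## II. Preliminaries

Consider the plant

$$x_{t+1}=A_tx_t+B_tw_t,\qquad y_t=C_tx_t+D_tw_t,\qquad 0\le t<T,\tag{1}$$

with $x_t\in\mathbb R^n$ and $w_t\in\mathbb R^{n_w}$, where $n,n_w\ge1$. The uncertainty is $\xi=(x_0,w_0,\dots,w_{T-1})\in\mathbb R^{n_\xi}$. A *causal estimator* $\varphi$ consists of Borel maps $\hat x_t=\varphi_t(y_{<t})$, $0\le t\le T$. Its cost over an ambiguity set $\mathcal D$ is

$$J(\varphi)=\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}\|\bar e\|^2,\qquad \bar e=(x_t-\hat x_t)_{t=0}^T.$$

The linear causal estimators are exactly the SLS observers of [1] with $\hat x_0=0$. Indeed, the output errors $y_t-C_t\hat x_t$ used by those observers are obtained from the outputs by a unit lower-triangular map.

**Assumption 1.** The reference covariance $\Sigma\succ0$ is block diagonal with respect to $(x_0,w_0,\dots,w_{T-1})$.

**Definition 1 (KL ambiguity set).** For $\rho>0$, let $\mathcal D=\{\mathbb P:\mathrm{KL}(\mathbb P\,|\,\mathcal N(0,\Sigma))\le\rho\}$. In this case put $V=\Sigma$ and $\underline s=\chi=1$.

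**Definition 2 (Sinkhorn ambiguity set, [1], [2]).** Given samples $\hat\xi_1,\dots,\hat\xi_N$ with empirical law $\hat{\mathbb P}_N$, and $\epsilon\ge0$, let $\mathcal D$ consist of all $\mathbb P$ with

$$\inf_{\Pi}\Big\{\mathbb E_\Pi\|\xi-\xi'\|^2+\epsilon\,\mathrm{KL}\big(\Pi\,|\,\hat{\mathbb P}_N\otimes\mathcal N(0,\Sigma)\big)\Big\}\le\theta,$$

where $\Pi$ ranges over couplings of $\hat{\mathbb P}_N$ and $\mathbb P$. For $\epsilon=0$ this is the Wasserstein ball. The smallest feasible radius is

$$\theta_0=-\frac\epsilon N\sum_i\log\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}e^{-\|\hat\xi_i-\xi\|^2/\epsilon},$$

with $\theta_0=0$ if $\epsilon=0$. Put

$$V=\Big(I+\frac\epsilon2\Sigma^{-1}\Big)^{-1},\qquad S=\frac1N\sum_iV^{1/2}\hat\xi_i\hat\xi_i^\top V^{1/2}+\frac\epsilon2I .$$

Let $\underline s$ and $\bar s$ be the extreme eigenvalues of $S$. We assume $\theta>\theta_0$ and $\underline s>0$; the latter is automatic for $\epsilon>0$. The *effective radius* is $\rho=(\theta-\theta_0)/(2\underline s)$, and the *condition number* is $\chi=\bar s/\underline s$.

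In both cases the benchmark $\varphi_{\rm K}$ is the $\mathcal H_2$ design for $\mathcal N(0,V)$, namely $\hat x_t=\mathbb E[x_t\mid y_{<t}]$. Under Assumption 1 it is the Kalman predictor. If $\epsilon\to\infty$ and $\theta/\epsilon$ converges, then $\rho$ has the same limit, $\chi\to1$, and $\epsilon V/2\to\Sigma$. So Definition 1 describes the limit considered in [1].

**Definition 3 (Robustness gain).** Fix $n,n_w,T$ and $\mathcal D$. Let

$$\Gamma=\sup_{\text{plants (1)}}\left(\frac{J(\varphi_{\rm K})}{\inf_\varphi J(\varphi)}\right)^{1/2}.$$

We write $\Gamma_{\rm KL}$ for Definition 1, with the infimum over all causal estimators. We write $\Gamma_{\rm S}$ for Definition 2, with the infimum over linear causal estimators, as in [1].

Finally, let $G$ be a real block lower-triangular matrix with blocks indexed by $0,\dots,T$. The blocks may be rectangular or empty. Its *Hankel block* $H_t$ is the submatrix formed by block rows $t,\dots,T$ and block columns $0,\dots,t$. The first block row of $H_t$ is denoted by $R_t$.

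## III. Main Results

### A. The Gain Function

For $\delta,\ell>0$ define

$$\Theta(\delta)=\sum_{k\in\mathbb Z}\operatorname{sech}(k\delta),\qquad \kappa(n,\ell)=\frac{2n}{\Theta(\ell/2n)}.\tag{2}$$

Our examples produce $\kappa$ in the form (2). Our upper bound produces it in the following variational form.

**Lemma 1.** For $b\in[0,1]$, let $b'=\sqrt{1-b^2}$ and $\mathcal A(b)=\int_0^b\sqrt{(b^2-s^2)/(1-s^2)}\,ds$. Then

$$\kappa(n,\ell)=\min_{0\le b\le1}\Big\{2n\mathcal A(b)+\frac\ell\pi\mathcal A(b')\Big\}.\tag{3}$$

Moreover,

$$\Big(\frac1{2n}+\frac\pi\ell\Big)^{-1}\le\kappa(n,\ell)\le\min\Big\{2n,\frac\ell\pi\Big\},\tag{4}$$

and for $\ell'\ge\ell$,

$$\kappa(n,\ell')\le\min\Big\{\frac{\ell'}{\ell}\kappa(n,\ell),\ \kappa(n,\ell)+\frac{\ell'-\ell}\pi\Big\}.\tag{5}$$

### B. Sharp Limit of the Robustness Gain

**Theorem 1.** Let Assumption 1 hold, let $\ell=\log\min\{T,\rho\}\ge8$, and put $\kappa=\kappa(n,\ell)$. Then

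$$\frac{\ell-3\log\ell}{\ell+1}\,\kappa\ \le\ \Gamma_{\rm KL}\ \le\ \min\{\kappa+c_0\sqrt\kappa,\ 2n\}.$$

In particular, uniformly in $n$, $n_w$ and $\Sigma$,

$$\Gamma_{\rm KL}=\big(1+O(\ell^{-1/3})\big)\,\kappa(n,\ell).\tag{6}$$

The lower bound already holds for linear observers and single-output plants.

Horizon and radius therefore enter only through the smaller of the two. The gain is asymptotic to $2n$ when $n/\ell\to0$ and to $\ell/\pi$ when $n/\ell\to\infty$. Formula (6) gives the whole transition between these regimes. The dimension-free part also covers colored nominal disturbances.

**Corollary 1.** Consider the KL set with any $\Sigma\succ0$, and let $\ell=\max\{8,\log\min\{T,\rho\}\}$. For every plant and every causal estimator,

$$\sqrt{J(\varphi_{\rm K})}\le\Big(\frac\ell\pi+c_0\sqrt\ell\Big)\sqrt{J(\varphi)}.$$

Hence, as $g\to\infty$, a gain of $g$ requires $\min\{T,\rho\}\ge e^{\pi g-O(\sqrt g)}$.

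By Theorem 1, the constant $\pi$ cannot be increased. The next result treats finite regularization.

**Theorem 2.** Consider the Sinkhorn set with any $\epsilon\ge0$. Let Assumption 1 hold, let $\ell=\log\min\{T,\rho\}\ge8$, and put $\kappa=\kappa(n,\ell)$. Then

$$\frac{\ell-3\log\ell}{\ell+\sqrt\chi}\,\kappa\ \le\ \Gamma_{\rm S}\ \le\ \kappa+c_0\sqrt\kappa+\sqrt\chi .$$

In particular, $\Gamma_{\rm S}=(1+o(1))\kappa$ if $n,\ell\to\infty$ and $\chi$ stays bounded.

**Remark 1.** These results compare worst-case costs, which are the design objective of [1]. They do not bound differences in out-of-sample error. Also, the benchmark in Theorem 2 uses the covariance $V$, whereas the $\mathcal H_2$ design in the experiments of [1] uses an empirical covariance.

### C. Reduction to a Triangular Matrix

Put $\zeta=V^{-1/2}\xi$. A linear estimator has $\bar e=E\zeta$ for a matrix $E$, called its *error map*. Let $F$ be the error map of $\varphi_{\rm K}$.

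**Lemma 2.** For either ambiguity set and every linear causal estimator,

$$\|E\|_F^2+2\rho\|E\|^2\le J(\varphi)/\underline s\le\big(\sqrt\chi\,\|E\|_F+\sqrt{2\rho}\,\|E\|\big)^2.\tag{7}$$

The next lemma identifies a part of $F$ that no causal estimator can remove. It is a statistical version of the easy half of Arveson's distance formula [15].

**Lemma 3.** There is a block lower-triangular $G$, with $T+1$ block rows and the same nonzero singular values as $F$, that has the following properties.

1. Its Hankel blocks have rank at most $n_\xi$, and at most $n$ under Assumption 1.
2. The number $\gamma=\max_t\|H_t\|$ is positive. There is a unit vector $v$ such that every causal estimator satisfies

$$\frac12\sum_\pm\mathbb E_{\zeta\sim\mathcal N(\pm\sqrt{2\rho}\,v,\,I)}\|\bar e\|^2\ge\|F\|_F^2+2\rho\gamma^2.\tag{8}$$

It remains to compare $\|G\|$ with $\gamma$.

### D. A Rank-Constrained Truncation Inequality

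**Theorem 3.** Suppose that all Hankel blocks of $G$ have rank at most $n$ and norm at most $1$. If $\ell\ge8$ and $\sum_t\|R_t\|^2\le e^\ell$, then

$$\|G\|\le\kappa(n,\ell)+c_0\sqrt{\kappa(n,\ell)}.\tag{9}$$

Conversely, if $\ell\ge8$ and $m=e^\ell$ is an integer, some scalar $m\times m$ Toeplitz matrix satisfies these hypotheses and has norm at least $(1-\frac3{2\ell})\kappa(n,\ell)$.

Under the norm hypothesis, $\sum_t\|R_t\|^2\le\min\{T+1,\|G\|_F^2\}$. The first entry accounts for the horizon in Theorem 1, and the second for the radius. Since Hankel blocks are submatrices, (9) applies in particular to the lower-triangular part of a contraction, whenever that part has Hankel rank at most $n$.

The proof uses the matrices $Y_\omega$, $\omega\in\mathbb R$, defined by

$$(Y_\omega u)_t=\omega R_t(I+\omega^2H_t^\top H_t)^{-1}u_{\le t}.\tag{10}$$

Their derivative at $\omega=0$ is $G$.

**Lemma 4.** For every block lower-triangular $G$ and real $\omega$, we have $Y_\omega^\top Y_\omega\prec I$ and $\log\det(I-Y_\omega^\top Y_\omega)\ge-\omega^2\|G\|_F^2$.

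**Lemma 5.** If all Hankel blocks have rank at most $n$ and norm at most $1$, then $G^\top G\prec4n^2I$ and $\log\det(I-G^\top G/4n^2)\ge-\|G\|_F^2$.

These two lemmas adapt the "Bellman function with a parameter" method of Culiuc and Treil [11], who credit the idea to Nazarov. Lemma 5 serves only to make (6) uniform for small $n$. The new step is the proof of (9). After continuation to complex $\omega$, each block of (10) has few poles and small residues. We use the first fact on one part of a harmonic measure and the second fact on the rest. The parameter $b$ in (3) selects the split.

## IV. Analytical Case Study

We now construct the extremal plants. Let $V=\operatorname{diag}(V_0,\dots,V_T)$, fix an integer $5\le m\le T-1$, and put $\delta=(\log m)/2n$. As in the classical examples for the bound of [9], [10], we use real poles on separated time scales. Here the separation is tuned to $m$:

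$$a_k=\tanh\big((k-\tfrac12)\delta\big),\qquad d_k=\sqrt{1-a_k^2},\qquad h_j=\sum_{k=1}^nd_k^2a_k^j .$$

*Two estimates.* Let $\Lambda=\operatorname{diag}(a_k)$, $\mathcal C=[d,\Lambda d,\Lambda^2d,\dots]$ and $P=\mathcal C\mathcal C^\top$. The poles are distinct, so $P\succ0$. Its entries are

$$P_{jk}=\frac{d_jd_k}{1-a_ja_k}=\operatorname{sech}((j-k)\delta).$$

The infinite Hankel matrix $(h_{i+j})_{i,j\ge0}=\mathcal C^\top\mathcal C$ has rank $n$. Bounding $\|P\|$ by its row sums gives

$$\|(h_{i+j})\|=\|P\|\le\Theta(\delta).\tag{11}$$

Put $q_k=e^{-(2k-1)\delta}$. Then $1+a_k\ge2-2q_k$ and $(1+a_k)/(1-a_k)=mq_{n+1-k}$. Also $\sum_kq_k\le1/(2\sinh\delta)\le n/\log m$. Since $h_j\ge0$,

$$
\begin{aligned}
\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)h_j&\ge\sum_{j\ge0}\Big(1-\frac jm\Big)h_j=\sum_{k=1}^n\Big[1+a_k-\frac{a_k(1+a_k)}{m(1-a_k)}\Big]\\
&\ge2n\Big(1-\frac3{2\log m}\Big).
\end{aligned}\tag{12}
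$$

*The plant.* Set $A^\top=P^{-1/2}\Lambda P^{1/2}$, $C^\top=P^{-1/2}d$ and $c=P^{1/2}d$. From $P=\Lambda P\Lambda+dd^\top$ we get $A^\top A+C^\top C=I$. We can therefore choose $B,D$ so that the matrix in

$$\begin{bmatrix}s_{t+1}\\y_t\end{bmatrix}=\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}s_t\\\tilde w_t\end{bmatrix}\tag{13}$$

is orthogonal. Here $s_0=V_0^{-1/2}x_0$, and $\tilde w_t$ is the first coordinate of $V_{t+1}^{-1/2}w_t$. This system is stable and observable.

For $\lambda>0$, the plant has state $x_t=W_ts_t$, where

$$W_0=V_0^{1/2},\qquad W_t=I+\lambda\frac{cc^\top}{\|c\|}\quad(1\le t\le m),\qquad W_t=I\quad(t>m).$$

It has the form (1). We use estimators $\hat x_t=W_t\hat s_t$ with $\hat s_t$ independent of $\lambda$. As $\lambda\to\infty$, the error map divided by $\lambda$ converges to a matrix with the same nonzero singular values as

$$\zeta\mapsto\big(c^\top(s_t-\hat s_t)\big)_{t=1}^m.\tag{14}$$

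Continue (13) with $\tilde w_t=0$ for $t\ge T$. Orthogonality gives $\sum_{t\ge0}y_t^2\le\|\zeta\|^2$ and $s_t=A^\top s_{t+1}+C^\top y_t$. Hence

$$c^\top s_t=\sum_{j\ge0}h_jy_{t+j}.\tag{15}$$

*The Kalman predictor.* The map $(s_0,\tilde w_{<t})\mapsto(s_t,y_{<t})$ is orthogonal. Under the nominal law, $s_t$ is therefore independent of $y_{<t}$, so the Kalman estimate is zero.

Some unit $\zeta$ produces $y_1=\dots=y_m=m^{-1/2}$, with $s_T$ and all other outputs equal to zero. Pair its image under (14) with $m^{-1/2}(1,\dots,1)$. By (15), the result is the left side of (12). Thus (12) is a lower bound on the norm of (14) for the Kalman predictor.

*A robust observer.* Nehari's theorem [16] states that a bounded Hankel matrix $(h_{i+j})$ has a symbol $\phi$ on the unit circle, with Fourier coefficients $\phi_j=h_j$ for $j\ge0$, whose supremum norm equals the norm of the matrix. Averaging $\phi(z)$ with $\overline{\phi(\bar z)}$ makes all coefficients real. Define

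$$\hat s_t=-\frac c{\|c\|^2}\sum_{j=1}^t\phi_{-j}\,y_{t-j}.$$

By (15), $c^\top(s_t-\hat s_t)=\sum_{j\ge-t}\phi_jy_{t+j}$. Parseval's identity and (11) show that (14) now has norm at most $\Theta(\delta)$. It has $m$ rows, so its Frobenius norm is at most $\sqrt m\,\Theta(\delta)$.

*The resulting gain.* Apply the lower bound in (7) to the Kalman predictor and the upper bound to the robust observer. Letting $\lambda\to\infty$ gives, for either ambiguity set,

$$\Gamma\ge\kappa(n,\log m)\,\frac{1-3/(2\log m)}{1+\sqrt{\chi m/(2\rho)}}.\tag{16}$$

Table I evaluates (2) across the transition. At $n=\ell/2\pi$, both one-parameter bounds exceed the true asymptotic gain by the factor $\Theta(\pi)\approx1.180$. At $n=\ell/\pi$, more than 99% of the dimension-free gain is available.

**Table I.** The gain function and the better one-parameter bound, in units of $\ell/\pi$.

| $2\pi n/\ell$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ |
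|---|---|---|---|---|---|
| $\kappa(n,\ell)$ | 0.250 | 0.496 | 0.847 | 0.993 | 1.000 |
| $\min\{2n,\ell/\pi\}$ | 0.250 | 0.500 | 1.000 | 1.000 | 1.000 |

## V. Conclusion

For a KL ball around a temporally independent Gaussian law, the largest worst-case gain of causal DRSE over the Kalman predictor is asymptotically $\kappa(n,\log\min\{T,\rho\})$. The KL limit of Sinkhorn DRSE can thus outperform the $\mathcal H_2$ design by an unbounded factor, but only with exponentially large horizons and radii. Linear Sinkhorn and Wasserstein designs obey the same law under the conditions of Theorem 2. We have not optimized $c_0$. The exact second-order term and the sharp dependence on $\chi$ remain open.

## Appendix

### A. Proof of Lemma 1

Let $\mathsf K(b)$ and $\mathsf E(b)$ be the complete elliptic integrals of modulus $b$. We use Legendre's relation and Jacobi's series [17, Ch. 22]:

$$\mathsf E(b)\mathsf K(b')+\mathsf E(b')\mathsf K(b)-\mathsf K(b)\mathsf K(b')=\frac\pi2,\qquad \frac2\pi\mathsf K(b')=\Theta\Big(\frac{\pi\mathsf K(b)}{\mathsf K(b')}\Big).$$

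The substitution $s=b\sin\alpha$ gives $\mathcal A(b)=\mathsf E(b)-b'^2\mathsf K(b)$. Differentiation under the integral gives $d\mathcal A/db=b\mathsf K(b)$.

The objective in (3) thus has derivative $b[2n\mathsf K(b)-(\ell/\pi)\mathsf K(b')]$. The ratio $\mathsf K(b)/\mathsf K(b')$ increases from $0$ to $\infty$, so the minimum occurs where $\pi\mathsf K(b)/\mathsf K(b')=\ell/2n$. Its value is

$$\frac{2n}{\mathsf K(b')}\big[\mathsf K(b')\mathcal A(b)+\mathsf K(b)\mathcal A(b')\big]=\frac{n\pi}{\mathsf K(b')}=\frac{2n}{\Theta(\ell/2n)}.$$

This proves (3). The choices $b=1$ and $b=0$ give the upper bound in (4). Comparison with an integral gives $\Theta(\delta)\le1+\pi/\delta$, which is the lower bound. Finally, (5) follows from (3) and $0\le\mathcal A\le1$. ∎

### B. Proof of Lemma 2

Talagrand's inequality [18] states that $W_2^2(\mathbb P,\mathbb Q)\le2\sigma^2\mathrm{KL}(\mathbb P|\mathbb Q)$ when $\mathbb Q$ is Gaussian with covariance $\sigma^2I$. Here $W_2$ is the 2-Wasserstein distance.

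Work in the coordinates $\zeta$. We claim that there is a law $\mathbb Q$ with three properties:

- its second moment matrix lies between $\underline sI$ and $\chi\underline sI$;
- every $\mathbb P\in\mathcal D$ has $W_2^2(\mathbb P,\mathbb Q)\le2\rho\underline s$;
- every translate of $\mathbb Q$ by a vector of squared length $2\rho\underline s$ belongs to $\mathcal D$.

For the KL set, take $\mathbb Q=\mathcal N(0,I)$. For $\epsilon=0$, take $\mathbb Q=\hat{\mathbb P}_N$. For $\epsilon>0$, put $\mathbb Q_i=\mathcal N(V^{1/2}\hat\xi_i,\frac\epsilon2I)$. Completing the square shows that a coupling with conditional laws $\mathbb P_i$ has Sinkhorn objective

$$\theta_0+\frac\epsilon N\sum_i\mathrm{KL}(\mathbb P_i|\mathbb Q_i).$$

Take $\mathbb Q=N^{-1}\sum_i\mathbb Q_i$, whose second moment matrix is $S$. Talagrand's inequality, applied to each component, gives the second property. Translating every component by $z$ adds $\|z\|^2$ to $\theta_0$, which gives the third.

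The upper bound in (7) now follows from Minkowski's inequality. For the lower bound, average the MSE over the two translates along a top right singular vector of $E$. ∎

### C. Proof of Lemma 3

Let $F_t$ be the $t$th block row of $F$, and let $\mathcal Y_t$ be the row space of the map $\zeta\mapsto y_{<t}$. By the orthogonality principle, the rows of $F_t$ are orthogonal to $\mathcal Y_t$.

Let $\mathcal F_t$ be the span of the rows of $F_t,\dots,F_T$, with $\mathcal F_{T+1}=\{0\}$. Since the spaces $\mathcal Y_t$ increase, $\mathcal F_t\perp\mathcal Y_t$. Let $G$ be $F^\top$, with its range written in orthonormal bases of the spaces $\mathcal F_t\ominus\mathcal F_{t+1}$. Then $G$ is block lower triangular, and $H_t^\top$ is the restriction of $F_{\le t}$ to $\mathcal F_t$. Its rank is at most $n_\xi$. Also $\gamma>0$, because $F_0\ne0$.

Under Assumption 1, the Kalman error satisfies

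$$e_{r+1}=(A_r-L_rC_r)e_r+(B_r-L_rD_r)w_r$$

for some gains $L_r$. Every vector in $\mathcal F_t$ is therefore a combination of rows of $F_t$ plus a vector supported on the coordinates of $w_t,\dots,w_{T-1}$. The matrix $F_{\le t}$ annihilates the latter. Hence $\operatorname{rank}H_t\le n$.

Choose $t$ and a unit $v\in\mathcal F_t$ with $\|F_{\le t}v\|=\gamma$. Write $\zeta=\zeta_0+\varsigma\sqrt{2\rho}\,v$, where $\zeta_0\sim\mathcal N(0,I)$ and $\varsigma$ is an independent uniform sign.

The error of any causal estimator at time $r$ is $F_r\zeta+\Delta_r$, where $\Delta_r$ is a function of $y_{<r}$. The centered vector $F_r\zeta_0$ is independent of $(\varsigma,y_{<r})$. So the MSE at time $r$ equals

$$\|F_r\|_F^2+\mathbb E\|\varsigma\sqrt{2\rho}\,F_rv+\Delta_r\|^2 .$$

For $r\le t$ we have $v\perp\mathcal Y_r$, so $\Delta_r$ is independent of $\varsigma$. The last expectation is then at least $2\rho\|F_rv\|^2$. Summing over $r$ proves (8). ∎

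### D. Proof of Lemma 4

Replacing $G$ by $\omega G$, we may take $\omega=1$. Write $Y=Y_1$. For a matrix $H$, define

$$\psi(H,u)=\min_v\{\|u-v\|^2+\|Hv\|^2\}=(Hu)^\top(I+HH^\top)^{-1}Hu.$$

The minimizer is $(I+H^\top H)^{-1}u$.

Let $H_t'$ be $H_t$ without its first block row. Then $H_t=[H_{t-1}'\ \ G_t]$, where $G_t$ is the part of block column $t$ on and below the diagonal. Put $\psi_t=\psi(H_t,u_{\le t})$ and $\psi_t'=\psi(H_t',u_{\le t})$, with $\psi'_{-1}=\psi'_T=0$.

Using the minimizer for $\psi_t$ as a trial vector for $\psi_t'$ gives

$$\psi_t'\le\psi_t-\|(Yu)_t\|^2.\tag{17}$$

Next put $m_t=H_{t-1}'u_{<t}$, $N_t=(I+H'_{t-1}H_{t-1}'^\top)^{-1}$ and $M_t=I+G_t^\top N_tG_t$. Minimizing first over $v_{<t}$ and then over $v_t$ gives

$$
\begin{aligned}
\psi_t&=\min_{v_t}\big\{\|u_t-v_t\|^2+(m_t+G_tv_t)^\top N_t(m_t+G_tv_t)\big\}\\
&=\psi_{t-1}'+\|u_t\|^2-\|M_t^{-1/2}(u_t-G_t^\top N_tm_t)\|^2.
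\end{aligned}\tag{18}
$$

Summing (17) and (18) yields $\|Yu\|^2+\|Zu\|^2\le\|u\|^2$, where $Z$ is block lower triangular with diagonal blocks $M_t^{-1/2}$. Hence $I-Y^\top Y\succeq Z^\top Z\succ0$. Since $N_t\preceq I$,

$$\log\det(I-Y^\top Y)\ge-\sum_t\log\det M_t\ge-\sum_t\|G_t\|_F^2=-\|G\|_F^2.\qquad∎$$

### E. Proof of Lemma 5

For $1\le j\le n$, set

$$\alpha_j=\frac{(2j-1)\pi}{4n},\qquad\omega_j=\tan\alpha_j,\qquad\mu_j=\frac1{2n^2\sin^2\alpha_j}.$$

The numbers $\omega_j^2$ are the zeros of $(1+\omega^2)^n\cos(2n\arctan\omega)$, which is a polynomial of degree $n$ in $\omega^2$. Lagrange interpolation at these zeros gives a form of M. Riesz's interpolation formula: every polynomial $p$ of degree less than $n$ satisfies

$$p(0)=2n\sum_{j=1}^n(-1)^{j-1}\mu_j\frac{\omega_jp(\omega_j^2)}{(1+\omega_j^2)^n}.\tag{19}$$

Taking $\omega p(\omega^2)=\operatorname{Im}(1+i\omega)^{2n}$ shows that $\sum_j\mu_j=1$. Since $\mu_j\omega_j^2=\mu_{n+1-j}$, also $\sum_j\mu_j\omega_j^2=1$.

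Let $\sigma_1,\dots,\sigma_n\in[0,1]$ be the nonzero singular values of $H_t$, padded with zeros. As $R_t$ vanishes on $\ker H_t$,

$$(Y_\omega u)_t=\frac{\omega\,p_t(\omega^2)}{\prod_k(1+\sigma_k^2\omega^2)},$$

where $p_t$ is a vector polynomial of degree less than $n$ and $p_t(0)=(Gu)_t$. The denominator is at most $(1+\omega^2)^n$. Thus (19) gives

$$\|(Gu)_t\|\le2n\sum_j\mu_j\|(Y_{\omega_j}u)_t\|.$$

Square, apply Jensen's inequality, and sum over $t$. The result is $G^\top G/4n^2\preceq\sum_j\mu_jY_{\omega_j}^\top Y_{\omega_j}$. Both claims now follow from Lemma 4, the monotonicity and concavity of $\log\det$, and $\sum_j\mu_j\omega_j^2=1$. ∎

### F. Proof of Theorem 3

Write $\kappa=\kappa(n,\ell)$. By (4), $\kappa\ge1$.

*Step 1: Rational functions.* Choose unit vectors $u,v$ with $v^\top Gu=\|G\|$. Discard the indices $t$ for which $v_t=0$ or $R_t=0$. For the others, put $\beta_t=\|R_t\|$ and

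$$f_t(z)=\frac z{\|v_t\|}\,v_t^\top R_t(z^2I-H_t^\top H_t)^{-1}u_{\le t}.$$

Expansion in the right singular vectors of $H_t$ gives

$$f_t(z)=\frac12\sum_kr_{tk}\Big(\frac1{z-\sigma_{tk}}+\frac1{z+\sigma_{tk}}\Big).\tag{20}$$

There are at most $n$ terms, with $\sigma_{tk}\in(0,1]$ and $r_{tk}$ real. The Cauchy–Schwarz inequality and the behavior at infinity give

$$\sum_k|r_{tk}|\le\beta_t,\qquad\sum_t\|v_t\|\sum_kr_{tk}=\|G\|.\tag{21}$$

By (10), $|f_t(i/\omega)|\le\|(Y_\omega u)_t\|$. Lemma 4 therefore shows that $\sum_t|f_t|^2\le1$ on the imaginary axis.

*Step 2: Two pointwise bounds.* Put $\varepsilon_t=\beta_te^{-\ell/2}/\kappa$. Let $p_t$ be the Poisson integral, in the right half-plane, of the bounded continuous function $\frac12\log(|f_t|^2+\varepsilon_t^2)$ on the imaginary axis. Then $p_t\ge\log\varepsilon_t$, and Jensen's inequality gives

$$\sum_te^{2p_t(z)}\le1+\kappa^{-2},\qquad\operatorname{Re}z\ge0.\tag{22}$$

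Define $g_t=\max\{\log|f_t|-p_t,0\}$. It is continuous and subharmonic away from the poles. It vanishes on the imaginary axis and near infinity. We have

$$g_t(z)\le\sum_k\log\Big|\frac{z+\sigma_{tk}}{z-\sigma_{tk}}\Big|,\tag{23}$$

$$g_t(z)\le\frac\ell2+\log\kappa+\log^+\frac{|f_t(z)|}{\beta_t}.\tag{24}$$

For (23), apply the maximum principle to $\log\big|f_t(z)\prod_k\frac{z-\sigma_{tk}}{z+\sigma_{tk}}\big|-p_t(z)$. For (24), use $p_t\ge\log\varepsilon_t$.

*Step 3: Splitting the measure.* For $b\in[0,1)$, define a measure on $[0,1]$ by

$$d\tau_b(x)=\frac2\pi\sqrt{\frac{x^2-b^2}{1-x^2}}\;\mathbf 1_{(b,1)}(x)\,dx.$$

Then $\tau_b\le\tau_0$, and the density of $\tau_0$ is in $L^{3/2}$. The substitution $s=\sqrt{1-x^2}$ shows that $\tau_b$ has mass $\frac2\pi\mathcal A(b')<1$.

We compute its potential. For $\operatorname{Im}z>0$, the function $\int\log\frac{x+z}{x-z}\,d\tau_b(x)$ has derivative

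$$\frac2\pi\int_{b^2}^1\sqrt{\frac{s-b^2}{1-s}}\,\frac{ds}{s-z^2}=2-2\sqrt{\frac{z^2-b^2}{z^2-1}}.$$

This is Cauchy's formula around $[b^2,1]$, with the root tending to $1$ at infinity. The boundary values of the root are positive on $(0,b)$ and imaginary on $(b,1)$. The real part of the function is continuous up to the real axis and vanishes at $0$. Hence, for $\sigma\in[0,1]$,

$$\int\log\Big|\frac{x+\sigma}{x-\sigma}\Big|\,d\tau_b(x)=2\sigma-2\int_0^{\min\{\sigma,b\}}\sqrt{\frac{b^2-s^2}{1-s^2}}\,ds.$$

The potential of the positive measure $\tau_0-\tau_b$ is thus at most $2\mathcal A(b)$ on $[0,1]$. By (23),

$$\int g_t\,d(\tau_0-\tau_b)\le2n\mathcal A(b).\tag{25}$$

Boole's identity [19] states that, for positive weights $m_k$ and real points $x_k$, the set of real $x$ with $|\sum_km_k/(x-x_k)|>s$ has length $2\sum_km_k/s$. Apply it separately to the positive and negative coefficients in (20). By (21), the set where $|f_t|>s\beta_t$ has length at most $4/s$. Consequently,

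$$\int_0^1\big(\log^+(|f_t|/\beta_t)\big)^3dx\le\int_0^\infty12y^2e^{-y}dy=24.$$

Hölder's inequality and (24) now give

$$\int g_t\,d\tau_b\le\frac\ell\pi\mathcal A(b')+\log\kappa+c_1,\tag{26}$$

where $c_1$ is absolute. We may take $c_1\ge400$. Add (25) and (26), and choose the minimizing $b$ in (3). For every $t$,

$$\int g_t\,d\tau_0\le\bar\kappa:=\kappa+\log\kappa+c_1.\tag{27}$$

*Step 4: Growth near infinity.* The map $\nu=\sqrt{z^2-1}$ sends the right half-plane slit along $(0,1]$ conformally onto the right half-plane. The boundary points $\nu=is$ with $|s|\le1$ correspond to $z=\sqrt{1-s^2}$. The other boundary points correspond to the imaginary axis.

As a function of $\nu$, $g_t$ is bounded by the Poisson integral of its boundary values. Its finitely many boundary singularities $\nu_j$ are at most logarithmic. They are handled in the maximum principle by subtracting $\eta\sum_j\operatorname{Re}(\nu-\nu_j)^{-1/2}$ and letting $\eta\downarrow0$. For $|\nu|>1$, (27) therefore gives

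$$g_t(z)\le\frac1\pi\int_{-1}^1\frac{\operatorname{Re}\nu}{|\nu-is|^2}\,g_t(\sqrt{1-s^2})\,ds\le\frac{\bar\kappa\operatorname{Re}\nu}{(|\nu|-1)^2}.\tag{28}$$

Put $q=1/\nu$, so that $z=\sqrt{1+q^2}/q$, and define

$$\Psi(q)=\sum_t\|v_t\|f_t(z)=\sum_{t,k}\frac{\|v_t\|\,r_{tk}\,q\sqrt{1+q^2}}{1+(1-\sigma_{tk}^2)q^2}.$$

The last expression is odd and holomorphic in the unit disc. By (21), $\Psi'(0)=\|G\|$. The Cauchy–Schwarz inequality, (22) and (28) give

$$|\Psi(q)|\le(1+\kappa^{-2})\exp\frac{\bar\kappa\,|\operatorname{Re}q|}{(1-|q|)^2}.\tag{29}$$

This holds first for $\operatorname{Re}q>0$, and then on the whole disc by oddness and continuity.

*Step 5: A local Bernstein inequality.* Put $r=\bar\kappa^{-1/2}\le1/20$ and $L=\bar\kappa/(1-r)^2$. Since $\pi/L\le r/4$, some $s\in[r/4,r/2]$ is an integer multiple of $\pi/L$. Integrate

$$\frac{\Psi(q)}{q^2\cosh(Lq)}$$

around the square $|\operatorname{Re}q|,|\operatorname{Im}q|\le s$. In this square, (29) gives $|\Psi(q)|\le(1+\kappa^{-2})e^{L|\operatorname{Re}q|}$. On its boundary, $|\cosh(Lq)|\ge\frac13e^{L|\operatorname{Re}q|}$.

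The residue at $0$ is $\|G\|$. The other poles are among the points $i\pi(j+\frac12)/L$. The residue theorem yields

$$\frac{\|G\|}{1+\kappa^{-2}}\le\sum_{j\in\mathbb Z}\frac L{\pi^2(j+\frac12)^2}+\frac{8s}{2\pi}\cdot\frac3{s^2}\le L+16\sqrt{\bar\kappa}=\kappa+O(\sqrt\kappa).$$

This proves (9).

*Sharpness.* With $h_j$ and $\delta$ as in Section IV, take $G_{ij}=h_{i-j}/\Theta(\delta)$ for $0\le j\le i<m$. Up to column order, its Hankel blocks are submatrices of $(h_{i+j})/\Theta(\delta)$. By (11), they have rank at most $n$ and norm at most $1$, so $\sum_t\|R_t\|^2\le m$. Testing $G$ on the constant unit vector and using (12) gives the stated lower bound. ∎

### G. Proofs of Theorems 1 and 2 and Corollary 1

*Lower bounds.* Take $m=\lfloor e^\ell/\ell^2\rfloor$. For $\ell\ge8$ we have

$$5\le m\le T-1,\qquad m/\rho\le\ell^{-2},\qquad\log m-\tfrac32\ge\ell-3\log\ell.$$

By (5), $\kappa(n,\log m)\ge\kappa\,(\log m)/\ell$. Substitution in (16) gives both lower bounds.

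*The common upper bound.* Let $G$ and $\gamma$ be as in Lemma 3. We have

$$\inf_\varphi J(\varphi)/\underline s\ge\|F\|_F^2+2\rho\gamma^2.\tag{30}$$

For the KL set this follows from (8), because both Gaussian laws there belong to $\mathcal D$. For the Sinkhorn set it follows from (7) and (8), because a linear estimator makes the left side of (8) equal to $\|E\|_F^2+2\rho\|Ev\|^2$.

Put $x=\|F\|_F^2/(2\rho\gamma^2)$. Then

$$\sum_t\|R_t\|^2/\gamma^2\le\min\{T+1,2\rho x\}\le2e^\ell\max\{1,x\}.$$

Apply Theorem 3 to $G/\gamma$, with $\ell$ replaced by $\ell+\log2+\log^+x$. By (5),

$$\|F\|/\gamma\le\kappa+O(\sqrt\kappa+\log^+x).$$

Combining (7) and (30) gives

$$\Big(\frac{J(\varphi_{\rm K})}{\inf_\varphi J(\varphi)}\Big)^{1/2}\le\frac{\sqrt{\chi x}+\|F\|/\gamma}{\sqrt{1+x}}\le\sqrt\chi+\kappa+O(\sqrt\kappa),\tag{31}$$

since $(\log^+x)/\sqrt{1+x}$ is bounded and $\kappa\ge1$. This proves Theorem 2; its last assertion follows because $\kappa\to\infty$ by (4). With $\chi=1$, (31) is also the first upper bound of Theorem 1.

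The derivation of (31) used only $\ell\ge8$ and $\min\{T,\rho\}\le e^\ell$. Without Assumption 1, it holds with $n_\xi$ in place of $n$. Since $\kappa(n_\xi,\ell)\le\ell/\pi$, Corollary 1 follows.

*The bound $2n$.* Put $W=F^\top F/(4n^2\gamma^2)$. Lemma 5, applied to $G/\gamma$, gives $W\prec I$ and $-\log\det(I-W)\le\|F\|_F^2/\gamma^2$. For every $\mathbb P$ in the KL set, the Gibbs variational inequality gives

$$\mathbb E_{\mathbb P}[\zeta^\top W\zeta]\le2\rho+2\log\mathbb E_{\mathcal N(0,I)}e^{\zeta^\top W\zeta/2}=2\rho-\log\det(I-W).$$

Hence $J(\varphi_{\rm K})\le4n^2(\|F\|_F^2+2\rho\gamma^2)$. By (30), $\Gamma_{\rm KL}\le2n$.

*Uniformity.* If $n\le\ell^{2/3}$, then (4) gives $2n\le\kappa(1+2\pi\ell^{-1/3})$. If $n>\ell^{2/3}$, then (4) gives $\kappa\ge\ell^{2/3}/4$, so $\sqrt\kappa\le2\kappa\ell^{-1/3}$. Together with the lower bound, this proves (6). ∎

## References

[1] Y. Feng, X. Li, S. X. Ding, H. Ye, and C. Shang, "Sinkhorn distributionally robust state estimation via system level synthesis," arXiv:2602.08018, 2026.

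[2] J. Wang, R. Gao, and Y. Xie, "Sinkhorn distributionally robust optimization," arXiv:2109.11926.

[3] R. Cescon, A. Martin, and G. Ferrari-Trecate, "Data-driven distributionally robust control based on Sinkhorn ambiguity sets," arXiv:2503.20703, 2025.

[4] B. C. Levy and R. Nikoukhah, "Robust least-squares estimation with a relative entropy constraint," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] B. C. Levy and R. Nikoukhah, "Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] R. K. Boel, M. R. James, and I. R. Petersen, "Robustness and risk-sensitive filtering," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[7] B. Hassibi and T. Kailath, "$H^\infty$ bounds for least-squares estimators," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[8] P. Bolzern, P. Colaneri, G. De Nicolao, and U. Shaked, "Guaranteed $H_\infty$ robustness bounds for Wiener filtering and prediction," *Int. J. Robust Nonlinear Control*, vol. 12, 2002.

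[9] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[10] D. F. Enns, "Model reduction with balanced realizations: An error bound and a frequency weighted generalization," in *Proc. IEEE Conf. Decision and Control*, 1984.

[11] A. Culiuc and S. Treil, "The Carleson embedding theorem with matrix weights," arXiv:1508.01716.

[12] "Hardy's inequalities with matrix weights," arXiv:2612.22148, 2026.

[13] J. R. Angelos, C. C. Cowen, and S. K. Narayan, "Triangular truncation and finding the norm of a Hadamard multiplier," *Linear Algebra Appl.*, vol. 170, 1992.

[14] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. Amer. Math. Soc., 1970.

[15] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[16] Z. Nehari, "On bounded bilinear forms," *Ann. of Math.*, vol. 65, 1957.

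[17] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. Cambridge Univ. Press, 1927.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] G. Boole, "On the comparison of transcendents, with certain applications to the theory of definite integrals," *Phil. Trans. R. Soc. London*, vol. 147, 1857.
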